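\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\theoremstyle{definition} \newtheorem{defn}{Definition}[section]
\theoremstyle{definition} \newtheorem{prob}{Problem}[section]
\theoremstyle{remark} \newtheorem{rem}{Remark}[section]
\theoremstyle{plain} \newtheorem{thm}{Theorem}[section]
\theoremstyle{plain} \newtheorem{pro}{Proposition}[section]
\theoremstyle{plain} \newtheorem{lem}{Lemma}[section]
\theoremstyle{plain} \newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Phase transitions and oscillations for Markov-modulated SDEs of mean-field type with convex potentials}
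\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interacting diffusions with a uniformly convex confining potential $V$ and a convex interaction potential $W$, both with Lipschitz gradients. The drift and the noise of each particle are multiplied by a positive function of its own stationary irreducible finite Markov chain. Without this modulation the mean-field limit is known to have a unique, globally attracting stationary law. We show that this remains true for every modulation if the dimension is one or if $W$ is an isotropic quadratic form. For every other convex quadratic form $W$ it fails under every nonconstant modulation, however weak: a suitable smooth uniformly convex $V$ produces any prescribed number of stable stationary laws. If the dimension is at least three and this $W$ is positive definite, another such $V$ produces periodic solutions. If the dimension is at least $2k$ and the Hessian of $W$ has distinct eigenvalues, any smooth vector field on a ball of $\R^k$ can be reproduced, up to a small error and a change of time unit, on a globally attracting invariant manifold.

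\vspace{2mm}
\noindent \emph{Keywords:} McKean--Vlasov equation, regime switching, granular media equation, convex potentials, phase transition, periodic solutions, propagation of chaos, inertial manifold
\end{abstract}

\section{Introduction}

Convexity is the standard guarantee that a mean-field diffusion has a simple long-time behavior. If the particles move in a uniformly convex potential $V$ and attract one another through a convex potential $W$, then the limit equation, often called the granular media equation, has one stationary law. This law attracts every solution at an exponential rate, and propagation of chaos holds uniformly in time, whatever the strength of the interaction; see \citet{malrieu}, \citet{cmv} and \citet{cgm}. The classical examples with several stationary laws use non-convex potentials \citep[e.g.][]{dawson,tugaut}, and those with periodic laws use drifts that are not gradients \citep[e.g.][]{scheutzow,lucon}. Outside the convex case, convergence is available for weak interaction \citep{degz}, or locally under a spectral condition \citep{cormier}.

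\citet{tai} considered a weakly coupled system in which the drift and the diffusion coefficient of particle $i$ are both multiplied by $r(\alpha^i_t)$. Here $r$ is a positive function and $\alpha^1,\alpha^2,\dots$ are independent Markov chains. The equations there are scalar, with a remark on the vector case, and the time horizon is finite. Other work on mean-field systems with switching includes \citet{nyh}, where all particles share one chain, and \citet{chae}, who adapt the coupling method for weak interactions to particles that flip between two types and also study bifurcations of their model.

We ask whether convexity still determines the long-time behavior of Tai's system. The modulation looks harmless. It changes the size of each particle's steps and not their direction, and the frozen motion of a single particle remains a pathwise contraction. If the particles shared one chain, the usual synchronous coupling would contract the whole system. With independent chains, however, the gradient of the total energy is multiplied by a random diagonal matrix, and that argument breaks down. To our knowledge the question has not been considered before.

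The answer depends on the geometry of $W$ and not on the size of the modulation. Let $m$ be the dimension of the state.
\begin{itemize}
\item If $m=1$, or if $W(x)=a|x|^2/2$, the classical conclusions hold for every modulation (Propositions~\ref{pro:contr} and~\ref{pro:chaos}).
\item Let $W(x)=x\cdot Ax/2$, with $A$ positive semidefinite and not a multiple of the identity. Take any irreducible chain, any nonconstant $r$ and any positive noise level. For each $N\ge2$ there is a smooth, even, uniformly convex $V$ for which the equation has exactly $2N-1$ stationary laws, $N$ of them stable (Theorem~\ref{thm:multi}). Uniform-in-time propagation of chaos then fails.
\item If in addition $m\ge3$ and $A$ is positive definite, there is a uniformly convex $V$ for which the only stationary law is unstable and there are periodic solutions (Theorem~\ref{thm:per}).
\item If $m\ge2k$ and $A$ has distinct eigenvalues, every smooth vector field on a ball of $\R^k$ is approximately realized by some uniformly convex $V$ (Theorem~\ref{thm:univ}).
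\end{itemize}
The first two statements settle the uniqueness question for all convex quadratic interactions. The potentials $V$ in the last three depend on the modulation, on the noise level and on $A$, and their convexity constant is small.

The mechanism is as follows. A particle in regime $j$ has mobility $r(j)$ and temperature proportional to $r(j)$. In a straight valley with an asymmetric cross-section, hot and cold particles sit at different mean transverse positions. An anisotropic interaction turns this offset into opposite forces along the valley, and since the mobilities differ, the whole cloud moves. Its velocity depends on the cross-section, which can be varied slowly along the valley at almost no cost in convexity. In this way a convex potential can prescribe a vector field for the center of the cloud.

Transport driven by a changing temperature is familiar from Brownian motors in periodic, hence non-convex, potentials \citep{reimann}, and collective effects of two temperatures are studied by \citet{grosberg}. The closest mathematical work we know is \citet{lucon}, who reduce a McKean--Vlasov equation to a slow equation for its mean; there the oscillation comes from a non-gradient local drift. Our reduction uses the standard Lyapunov--Perron construction of inertial manifolds \citep[see][]{fst}, and the idea of realizing arbitrary vector fields on an invariant manifold is borrowed from parabolic equations \citep[e.g.][]{polacik}.

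Section~\ref{sec:form} describes the model and treats the cases in which convexity suffices. Section~\ref{sec:red} reduces the equation, for a family of convex potentials, to an ordinary differential equation. Section~\ref{sec:main} states the consequences, and Section~\ref{sec:conc} contains some final comments. The results of Sections~\ref{sec:form} and~\ref{sec:main} are proved in two appendices.

\section{Problem formulation}\label{sec:form}

The following notation is used throughout:

\smallskip
\begin{tabular}{lcl}
$|\cdot|$ &:& the Euclidean norm;\\
$\|\cdot\|$ &:& the norm of $L^2(\Omega)$;\\
$M^*$ &:& the transpose of a matrix $M$;\\
$\theta(M)$ &:& a function $\theta$ applied to the eigenvalues of a symmetric matrix $M$;\\
$C$ &:& a finite constant, not necessarily the same at each occurrence.
\end{tabular}

\subsection{The modulation}

Let $\alpha$ be a Markov chain on $\mathbb{S}=\{1,\dots,d\}$ with irreducible generator $\Lambda=[\lambda_{ij}]$ and invariant law $\pi$. We start the chain from $\pi$. No stationary or periodic solution is lost in this way, since the law of $\alpha_t$ always converges to $\pi$. Let $r:\mathbb{S}\to(0,\infty)$, write $r_j=r(j)$, and let $r_{\min}$ and $r_{\max}$ be the extreme values of $r$.

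Let $\cP$ be the set of laws on $\R^m\times\mathbb{S}$ with finite second moment and with second marginal $\pi$. For $\mu,\mu'\in\cP$ put
\[
\cW(\mu,\mu')=\min\bigl\{\|x-x'\| : (x,\alpha)\sim\mu,\ (x',\alpha)\sim\mu'\bigr\}.
\]
Its square is the $\pi$-average of the squared Wasserstein distances between the conditional laws given the regime. Hence $(\cP,\cW)$ is a complete metric space. The \emph{mean} of $\mu\in\cP$ is the expectation of its first component.

\subsection{The particle system and its mean-field limit}

Fix $\sigma>0$. We consider the uncontrolled version of the system of \citet{tai} with a gradient drift:
\begin{equation}\label{eq:part}
dx^{i,n}_t=-r(\alpha^i_t)\Bigl(\nabla V(x^{i,n}_t)+\frac1n\sum_{j=1}^n\nabla W(x^{i,n}_t-x^{j,n}_t)\Bigr)dt+r(\alpha^i_t)\,\sigma\,dw^i_t ,\qquad i=1,\dots,n.
\end{equation}
The triples $(x^{i,n}_0,\alpha^i,w^i)$ are independent copies of $(x_0,\alpha,w)$. Here $w$ is a Brownian motion in $\R^m$ independent of $(x_0,\alpha)$, and $x_0$ may depend on the chain through $\alpha_0$. The limit equation is
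\begin{equation}\label{eq:mv}
dx_t=-r(\alpha_t)\Bigl(\nabla V(x_t)+\int\nabla W(x_t-y)\,\mu_t(dy,dj)\Bigr)dt+r(\alpha_t)\,\sigma\,dw_t,\qquad \mu_t=\mathrm{Law}(x_t,\alpha_t).
\end{equation}
Our convexity assumptions are these.
\begin{description}
\item[(A.1)] $\nabla V$ is Lipschitz, and $(\nabla V(x)-\nabla V(x'))\cdot(x-x')\ge\lambda|x-x'|^2$ for some $\lambda>0$.
\item[(A.2)] $W$ is convex and even, and $\nabla W$ is Lipschitz with constant $L$.
\end{description}
Since the coefficients are Lipschitz, Picard iteration gives a unique strong solution of~\eqref{eq:mv} for each $\mu_0\in\cP$, as in \citet{sznitman} and \citet{tai}. The maps $\mu_0\mapsto\mu_t$ form a semigroup on $\cP$, and we also call $(\mu_t)$ a solution.

\begin{defn}
A law $\mu\in\cP$ is \emph{stationary} if $\mu_t\equiv\mu$ is a solution. It is \emph{stable} if there are $C,c>0$ such that $\cW(\mu_t,\mu)\le Ce^{-ct}\cW(\mu_0,\mu)$ for all $\mu_0$ in a neighborhood of $\mu$. It is \emph{unstable} if some neighborhood of $\mu$ is left by solutions that start arbitrarily close to $\mu$.
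\end{defn}

\begin{prob}\label{prob}
For which $W$ and which modulations does~\eqref{eq:mv} have a unique, globally attracting stationary law for every $V$ satisfying (A.1)? When it does not, what long-time behavior is possible?
\end{prob}

\subsection{Two cases in which convexity suffices}

Consider the following condition.
\begin{description}
\item[(A.3)] Either $m=1$, or $W(x)=a|x|^2/2$ with $a\ge0$.
\end{description}

\begin{pro}\label{pro:contr}
Assume (A.1)--(A.3). Any two solutions of~\eqref{eq:mv} satisfy
\[
\cW(\mu_t,\mu'_t)\le(1+Lr_{\max}t)\,e^{-\lambda r_{\min}t}\,\cW(\mu_0,\mu'_0).
\]
In particular there is exactly one stationary law, and it attracts every solution exponentially fast.
\end{pro}

Let $x^i$ be the solution of~\eqref{eq:mv} with the data $(x_0^{i,n},\alpha^i,w^i)$.

\begin{pro}\label{pro:chaos}
Assume (A.1)--(A.3) and $\e|x_0|^4<\infty$. Then, with $C$ independent of $n$,
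\[
\sup_{t\ge0}\ \e\max_{i\le n}|x^{i,n}_t-x^i_t|^2\le\frac Cn .
\]
\end{pro}

The proofs are in Appendix~1. They replace the usual $L^2$ estimate by a maximum principle, which is insensitive to the factors $r(\alpha^i_t)$. For Wasserstein contraction of one-dimensional granular flows without modulation, see \citet{litoscani}.

\section{Reduction to an ordinary differential equation}\label{sec:red}

From now on we assume the following.
\begin{description}
\item[(A.4)] The function $r$ is not constant.
\item[(A.5)] $W(x)=x\cdot Ax/2$, where $A$ is symmetric, positive semidefinite and not a multiple of the identity.
\end{description}
The interaction term in~\eqref{eq:mv} is then $A(x_t-\e x_t)$. In this section we fix orthonormal coordinates $x=(s,u)\in\R^k\times\R^{m-k}$ in which the blocks of $A$ satisfy
\begin{equation}\label{eq:split}
A_{ss}\ \text{is positive definite},\qquad q:=\operatorname{rank}A_{su}\ge1 .
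\end{equation}
We write $Js=(s,0)$, and we use superscripts $s$ and $u$ for the two components of a vector. The potentials that we construct are small perturbations of the valley $h|u|^2/2$.

\subsection{The straight valley}

For $h>0$ let $H=\operatorname{diag}(0,hI)$ and $G=H+A$. By~\eqref{eq:split}, $G$ is positive definite. For the potential $h|u|^2/2$ the drift in~\eqref{eq:mv} is $-r(\alpha_t)\cL x_t$, where
\[
\cL\chi=G\chi-A\,\e\chi,\qquad\chi\in L^2(\Omega;\R^m).
\]
Note that $\cL(Js)=0$ for every deterministic $s$.

We work on a probability space carrying a stationary chain $(\alpha_t)_{t\in\R}$, a two-sided Brownian motion $w$ and a uniform random variable, all independent. The $\sigma$-field $\cF_t$ is generated by the uniform variable, by the chain up to time $t$ and by the increments of $w$ up to time $t$. The process
\[
\xi_t=\sigma\int_{-\infty}^t r(\alpha_v)\exp\Bigl(-G\int_v^tr(\alpha_{v'})\,dv'\Bigr)dw_v
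\]
is adapted and stationary, and it is centered Gaussian conditionally on the chain. It solves $d\xi_t=-r(\alpha_t)\cL\xi_t\,dt+r(\alpha_t)\sigma\,dw_t$.

The center of mass along the valley is not conserved by the linear equation, but a weighted version of it is. Let $\tau_t=\int_0^tr(\alpha_v)\,dv$ and, for $a>0$,
\[
\theta_j(a)=a\int_0^\infty\e\bigl[e^{-a\tau_t}\,\big|\,\alpha_0=j\bigr]\,dt .
\]
By (A.4) and irreducibility, $\tau_t<r_{\max}t$ with positive probability for each $t>0$ and each initial regime. Therefore
\begin{equation}\label{eq:thetab}
1/r_{\max}<\theta_j(a)\le1/r_{\min}.
\end{equation}
The Feynman--Kac formula gives the first identity below, and averaging it against $\pi$ gives the second:
\begin{equation}\label{eq:theta}
\sum_i\lambda_{ji}\theta_i(a)=a\bigl(r_j\theta_j(a)-1\bigr),\qquad\sum_j\pi_jr_j\theta_j(a)=1 .
\end{equation}
Define
\[
K_j=\theta_j(G)J,\qquad B=\Bigl(\sum_j\pi_jJ^*K_j\Bigr)^{-1},\qquad\ell_j=K_jB .
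\]
The $k\times k$ matrix $B$ is symmetric and positive definite by~\eqref{eq:thetab}. Since $GJ=AJ$, the identities~\eqref{eq:theta} give
\begin{equation}\label{eq:ell}
\sum_j\pi_j\ell_j^*J=I,\qquad\sum_j\pi_jr_j\ell_j^*=BJ^*,\qquad\sum_i\lambda_{ji}\ell_i=r_jG\ell_j-AJB .
\end{equation}
Let $\cH_t$ be the space of $\cF_t$-measurable $\zeta\in L^2(\Omega;\R^m)$ with $\e[\ell_{\alpha_t}^*\zeta]=0$. Let $U(t,t_0)$ be the solution operator of the equation $\dot\chi_t=-r(\alpha_t)\cL\chi_t$ in $L^2(\Omega;\R^m)$.

\begin{lem}\label{lem:lin}
(a) If $\chi$ and $f$ are adapted and $L^2$-continuous, and $\dot\chi_t=-r(\alpha_t)\cL\chi_t+f_t$, then
\[
\frac{d}{dt}\e[\ell_{\alpha_t}^*\chi_t]=\e[\ell_{\alpha_t}^*f_t].
\]
(b) There are $C,\gamma>0$ such that, for $t\ge t_0$, the operator $U(t,t_0)$ maps $\cH_{t_0}$ into $\cH_t$ with norm at most $Ce^{-2\gamma(t-t_0)}$.
\end{lem}

\begin{proof}
(a) By Dynkin's formula the derivative is $\e[(\sum_i\lambda_{\alpha_ti}\ell_i)^*\chi_t]+\e[\ell^*_{\alpha_t}\dot\chi_t]$. By~\eqref{eq:ell} the first term equals
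\[
\e[r(\alpha_t)\ell_{\alpha_t}^*G\chi_t]-BJ^*A\,\e\chi_t=\e[r(\alpha_t)\ell_{\alpha_t}^*\cL\chi_t],
\]
which cancels the linear part of the second term.

(b) The invariance follows from (a). The operator $\cL$ is bounded and self-adjoint, and
\[
\cE(\zeta):=\e[\zeta\cdot\cL\zeta]=\e[(\zeta-\e\zeta)\cdot G(\zeta-\e\zeta)]+h|\e\zeta^u|^2\ge c\,\|\zeta-J\e\zeta^s\|^2
\]
for some $c>0$. If $\zeta\in\cH_t$, then $\e\zeta^s=-\e[\ell^*_{\alpha_t}(\zeta-J\e\zeta^s)]$ by~\eqref{eq:ell}. Hence $\cE(\zeta)$ and $\|\zeta\|^2$ are comparable on $\cH_t$, uniformly in $t$. As $\cE(\zeta)\le\|\zeta\|\,\|\cL\zeta\|$, we also have $\|\cL\zeta\|^2\ge c'\cE(\zeta)$ on $\cH_t$, with $c'>0$. Along a solution,
\[
\frac d{dt}\cE(\zeta_t)=-2\,\e\bigl[r(\alpha_t)|\cL\zeta_t|^2\bigr]\le-2r_{\min}c'\,\cE(\zeta_t),
\]
and the bound follows.
\end{proof}

\subsection{Transverse forces move the cloud along the valley}

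By Lemma~\ref{lem:lin}(a), an added potential $\varphi(u)$ changes the conserved quantity at a rate given, to first order, by $-Bv(\varphi)$, where
\[
v(\varphi)=\e\bigl[r(\alpha_0)\,(K^u_{\alpha_0})^*\,\nabla\varphi(\xi_0^u)\bigr]\in\R^k .
\]
The next lemma shows that this rate does not vanish identically. It is the only place where we need (A.4), $\sigma>0$ and $A_{su}\ne0$.

\begin{lem}\label{lem:motor}
If $h$ is large enough, there are smooth odd functions $\varphi_1,\dots,\varphi_q$ on $\R^{m-k}$, bounded together with all their derivatives, such that $v(\varphi_1),\dots,v(\varphi_q)$ are linearly independent.
\end{lem}

\begin{proof}
We let $h\to\infty$. By~\eqref{eq:theta}, the two blocks of $K_j$ satisfy
\begin{align*}
r_j\bigl(hK_j^u+A_{uu}K_j^u+A_{us}K_j^s\bigr)-\sum_i\lambda_{ji}K^u_i&=A_{us},\\
r_j\bigl(A_{ss}K_j^s+A_{su}K_j^u\bigr)-\sum_i\lambda_{ji}K^s_i&=A_{ss}.
\end{align*}
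The $K_j$ are bounded uniformly in $h$ by~\eqref{eq:thetab}, so the first equation gives $K_j^u=O(1/h)$. The second is a linear system for $(K^s_j)$ whose coefficients do not depend on $h$. It is invertible, as one sees by diagonalizing $A_{ss}$, and its solution for $K^u=0$ is $\theta_j(A_{ss})$. Hence $K^s_j\to\theta_j(A_{ss})$, and the first equation then gives
\begin{equation}\label{eq:Klim}
h\,r_jK_j^u\longrightarrow A_{us}\bigl(I-r_j\theta_j(A_{ss})\bigr).
\end{equation}

Next we find the conditional variance of $\xi_0^u$. After the substitution $z=\int_v^0r(\alpha_{v'})\,dv'$, the covariance matrix of $\xi_0$ given the chain is
\[
\Sigma=\sigma^2\int_0^\infty\rho(z)\,e^{-2Gz}\,dz .
\]
The random function $\rho$ takes its values in $[r_{\min},r_{\max}]$ and equals $r(\alpha_0)$ on an interval $[0,z_0)$, with $z_0>0$ almost surely. Let $c\in\R^{m-k}$ be a unit vector and let $\bar c=(0,c)$. The vector $y=G^{-1}\bar c$ satisfies
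\[
y^s=-A_{ss}^{-1}A_{su}y^u,\qquad\bigl(hI+A_{uu}-A_{us}A_{ss}^{-1}A_{su}\bigr)y^u=c .
\]
So $|y|=O(1/h)$ and $h\,\bar c\cdot y\to1$. Since $ae^{-2az_0}\le1/z_0$ for all $a>0$,
\[
\Bigl|\bar c\cdot\Sigma\bar c-\frac{\sigma^2r(\alpha_0)}2\,\bar c\cdot y\Bigr|\le C\int_{z_0}^\infty\bar c\cdot e^{-2Gz}\bar c\,dz=\frac C2\,y\cdot Ge^{-2Gz_0}y\le\frac{C}{z_0h^2}.
\]
Consequently
\begin{equation}\label{eq:var}
h\,\bar c\cdot\Sigma\bar c\longrightarrow\sigma^2r(\alpha_0)/2\qquad\text{almost surely}.
\end{equation}

Let $p$ be the number of distinct values of $r$. Solving a Vandermonde system, we find $\beta_1,\dots,\beta_p$ such that
\[
\sum_{l=1}^p\beta_l\,e^{-l\sigma^2r_j/4}=\mathbf 1_{\{r_j=r_{\max}\}},\qquad j\in\mathbb{S}.
\]
Put $\varphi_c(u)=\sum_{l=1}^p\beta_l\sqrt{h/l}\,\sin(\sqrt{lh}\;c\cdot u)$. Conditionally on the chain, the expectation of $\nabla\varphi_c(\xi^u_0)$ is $hc\sum_l\beta_l\exp(-lh\,\bar c\cdot\Sigma\bar c/2)$. By~\eqref{eq:Klim}, \eqref{eq:var} and bounded convergence,
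\[
v(\varphi_c)\longrightarrow-QA_{su}c,\qquad Q=\sum_{j:\,r_j=r_{\max}}\pi_j\bigl(r_{\max}\theta_j(A_{ss})-I\bigr).
\]
The matrix $Q$ is positive definite by the strict inequality in~\eqref{eq:thetab}. It remains to choose unit vectors $c_1,\dots,c_q$ such that the vectors $A_{su}c_i$ are linearly independent, and to put $\varphi_i=\varphi_{c_i}$.
\end{proof}

\subsection{The reduced equation}

We fix $h$ and $\varphi_1,\dots,\varphi_q$ as in Lemma~\ref{lem:motor}, and we write $v_i=v(\varphi_i)$. Let $P$ be any symmetric positive definite $k\times k$ matrix, and let $f_1,\dots,f_q$ be any smooth compactly supported functions on $\R^k$. Define
\begin{equation}\label{eq:V}
V_\eps(s,u)=\frac h2|u|^2+\frac{\eps^2}2\,s\cdot Ps-\eps\sum_{i=1}^qf_i(\eps s)\,\varphi_i(u)
\end{equation}
and
\begin{equation}\label{eq:F}
F(S)=B\Bigl(\sum_{i=1}^qf_i(S)\,v_i-PS\Bigr),\qquad S\in\R^k .
\end{equation}

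\begin{thm}\label{thm:red}
Assume (A.4), (A.5) and~\eqref{eq:split}. There are $C,\gamma,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$. The potential $V_\eps$ satisfies (A.1), and there are a map $\Theta:\R^k\to\cP$ and a Lipschitz vector field $F_\eps$ on $\R^k$ with these properties.
\begin{enumerate}
\item[(i)] $C^{-1}|S-S'|\le\eps\,\cW(\Theta(S),\Theta(S'))\le C|S-S'|$ and $\cW(\Theta(S),\delta_{JS/\eps}\otimes\pi)\le C(1+|S|)$. The mean of $\Theta(S)$ is an injective function of $S$.
\item[(ii)] On each ball $\{|S|\le R\}$, the supremum norm and the Lipschitz constant of $F_\eps-F$ are at most $C\eps(1+R)$.
\item[(iii)] If $S_t$ solves
\begin{equation}\label{eq:ode}
\dot S_t=\eps^2F_\eps(S_t),
\end{equation}
then $\Theta(S_t)$ solves~\eqref{eq:mv} with $V=V_\eps$.
\item[(iv)] Let $(\mu_t)$ be any solution of~\eqref{eq:mv} with $V=V_\eps$, let $\bar S\in\R^k$, and put $D=\cW(\mu_0,\Theta(\bar S))$. Then there is a solution $\hat S_t$ of~\eqref{eq:ode} such that
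\[
|\hat S_0-\bar S|\le C\eps D,\qquad\cW(\mu_t,\Theta(\hat S_t))\le CDe^{-\gamma t}\quad(t\ge0).
\]
\end{enumerate}
\end{thm}

\begin{proof}
All constants in this proof are independent of $\eps$, and $\gamma$ is the constant of Lemma~\ref{lem:lin}.

\emph{Step 1: convexity and change of variables.} Put $\Psi(S,u)=-\sum_if_i(S)\varphi_i(u)$. All derivatives of $\Psi$ are bounded, so $V_\eps$ has a bounded Hessian. For $y=(y^s,y^u)$,
\[
y\cdot\nabla^2V_\eps\,y\ge h|y^u|^2+\eps^2y^s\cdot Py^s-C\eps\bigl(\eps^2|y^s|^2+|y^u|^2\bigr).
\]
This gives (A.1) for small $\eps$. Moreover $\nabla V_\eps(x)=Hx+\eps g(\eps s,u)$, where
\[
g=g^0+\eps\,(\nabla_S\Psi,0),\qquad g^0(S,u)=\bigl(PS,\nabla_u\Psi(S,u)\bigr).
\]
By~\eqref{eq:ell} and the definition of $v_i$,
\begin{equation}\label{eq:Fav}
F(S)=-\e\bigl[r(\alpha_0)\ell^*_{\alpha_0}g^0(S,\xi_0^u)\bigr].
\end{equation}
For an adapted square integrable process $x$, write
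\begin{equation}\label{eq:dec}
x_t=\xi_t+JS_t/\eps+\zeta_t,\qquad S_t=\eps\,\e[\ell^*_{\alpha_t}x_t].
\end{equation}
Since $\xi_t$ is centered given the chain, \eqref{eq:ell} shows that $\zeta_t\in\cH_t$. For $S\in\R^k$ and $\zeta\in\cH_t$ set
\begin{align*}
g_t(S,\zeta)&=g\bigl(S+\eps(\xi^s_t+\zeta^s),\ \xi^u_t+\zeta^u\bigr),\\
X_t(S,\zeta)&=-\e\bigl[r(\alpha_t)\ell^*_{\alpha_t}g_t(S,\zeta)\bigr],\\
Y_t(S,\zeta)&=-r(\alpha_t)g_t(S,\zeta)-JX_t(S,\zeta).
\end{align*}
Then $Y_t(S,\zeta)\in\cH_t$. The maps $X_t$ and $Y_t$ are Lipschitz for the norm $|S|+\|\zeta\|$ and bounded at the origin, uniformly in $t$ and $\eps$. By Lemma~\ref{lem:lin}(a), applied to $x-\xi$, the process $x$ solves~\eqref{eq:mv} if and only if
\begin{equation}\label{eq:sys}
\dot S_t=\eps^2X_t(S_t,\zeta_t),\qquad\dot\zeta_t=-r(\alpha_t)\cL\zeta_t+\eps\,Y_t(S_t,\zeta_t).
\end{equation}

\emph{Step 2: the invariant manifold.} Fix $T\in\R$ and $S\in\R^k$. Consider the Banach space of continuous paths $(S_t,\zeta_t)_{t\le T}$ with $\zeta_t\in\cH_t$ for which the norm
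\[
\sup_{t\le T}e^{\gamma(t-T)}\bigl(|S_t|+\|\zeta_t\|\bigr)
\]
is finite. By Lemma~\ref{lem:lin}(b) and variation of constants, such a path solves~\eqref{eq:sys} with $S_T=S$ if and only if
\begin{equation}\label{eq:LP}
S_t=S-\eps^2\int_t^TX_v(S_v,\zeta_v)\,dv,\qquad\zeta_t=\eps\int_{-\infty}^tU(t,v)Y_v(S_v,\zeta_v)\,dv .
\end{equation}
Both $\int_t^Te^{\gamma(T-v)}dv$ and $\int_{-\infty}^te^{-2\gamma(t-v)}e^{\gamma(T-v)}dv$ are at most $e^{\gamma(T-t)}/\gamma$. So the right-hand side of~\eqref{eq:LP} is a map of this space with Lipschitz constant at most $C\eps$. For small $\eps$ it has a unique fixed point. The fixed point has norm at most $C(1+|S|)$ and is a $C$-Lipschitz function of $S$. Denote its component $\zeta_T$ by $Z_T(S)$. The second equation in~\eqref{eq:LP} gives
\begin{equation}\label{eq:Z}
\|Z_T(S)\|\le C\eps(1+|S|),\qquad\|Z_T(S)-Z_T(S')\|\le C\eps|S-S'| .
\end{equation}
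The Picard iterates for~\eqref{eq:LP} are functionals of the chain and of the increments of $w$, and they commute with time shifts. Hence the law of $(\alpha_T,\xi_T,Z_T(S))$ does not depend on $T$. We may therefore define
\[
\Theta(S)=\mathrm{Law}\bigl(\xi_T+JS/\eps+Z_T(S),\ \alpha_T\bigr),\qquad F_\eps(S)=X_T\bigl(S,Z_T(S)\bigr).
\]
The field $F_\eps$ is Lipschitz. The upper bounds in (i) follow from~\eqref{eq:Z}. The lower bound holds because $S=\eps\,\e[\ell_\alpha^*x]$ whenever $(x,\alpha)\sim\Theta(S)$. The mean of $\Theta(S)$ is $JS/\eps+\e Z_T(S)$, which is injective by~\eqref{eq:Z}.

The fixed point extends forward in time to a solution of~\eqref{eq:sys} on $\R$. Its restriction to any half-line $(-\infty,t]$ has finite weighted norm, so uniqueness gives $\zeta_t=Z_t(S_t)$ for all $t$. Thus $S_t$ solves~\eqref{eq:ode}, and $(x_t,\alpha_t)$ has law $\Theta(S_t)$. This proves (iii).

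\emph{Step 3: the vector field.} Let $\eta(S)=\bigl(\eps(\xi^s_0+Z^s_0(S)),\,Z_0^u(S)\bigr)$. By~\eqref{eq:Z},
\[
\|\eta(S)\|\le C\eps(1+|S|),\qquad\|\eta(S)-\eta(S')\|\le C\eps|S-S'|.
\]
By~\eqref{eq:Fav}, $F_\eps(S)-F(S)=-\e[r(\alpha_0)\ell^*_{\alpha_0}\Delta(S)]$, where
\[
\Delta(S)=g\bigl((S,\xi^u_0)+\eta(S)\bigr)-g^0(S,\xi_0^u).
\]
The function $g-g^0$ and its derivative are bounded by $C\eps$, and $g^0$ has bounded first and second derivatives. Therefore
\begin{align*}
|\Delta(S)|&\le C\bigl(\eps+|\eta(S)|\bigr),\\
|\Delta(S)-\Delta(S')|&\le C|\eta(S)-\eta(S')|+C\bigl(\eps+|\eta(S)|\bigr)|S-S'| .
\end{align*}
Taking expectations proves (ii).

\emph{Step 4: attraction.} Using the auxiliary uniform variable, choose an $\cF_0$-measurable $x_0$ with $(x_0,\alpha_0)\sim\mu_0$ and $\|x_0-\xi_0-J\bar S/\eps-Z_0(\bar S)\|=D$. Let $(S_t,\zeta_t)_{t\ge0}$ be the corresponding solution of~\eqref{eq:sys}. By~\eqref{eq:dec},
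\[
|S_0-\bar S|\le C\eps D,\qquad\|\zeta_0-Z_0(\bar S)\|\le CD .
\]
For $T>0$, let $S^T$ be the solution of~\eqref{eq:ode} with $S^T_T=S_T$. Then $(S^T_t,Z_t(S^T_t))$ also solves~\eqref{eq:sys}. Put
\[
a_T=\sup_{0\le t\le T}e^{\gamma t}|S_t-S_t^T|,\qquad b_T=\sup_{0\le t\le T}e^{\gamma t}\|\zeta_t-Z_t(S^T_t)\| .
\]
We integrate the first equation of~\eqref{eq:sys} backward from $T$ and the second forward from $0$. This gives
\[
a_T\le C\eps^2(a_T+b_T),\qquad b_T\le C\|\zeta_0-Z_0(S_0^T)\|+C\eps(a_T+b_T).
\]
By~\eqref{eq:Z}, $\|\zeta_0-Z_0(S^T_0)\|\le CD+C\eps a_T$. For small $\eps$ we conclude that $b_T\le CD$ and $a_T\le C\eps^2D$, uniformly in $T$. In particular $|S_0^T-\bar S|\le C\eps D$, so $S_0^T$ converges along a sequence $T\to\infty$ to some $\hat S_0$. The solution $\hat S_t$ of~\eqref{eq:ode} that starts there satisfies
\[
\cW(\mu_t,\Theta(\hat S_t))\le\eps^{-1}|S_t-\hat S_t|+\|\zeta_t-Z_t(\hat S_t)\|\le CDe^{-\gamma t}.
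\]
This proves (iv).
\end{proof}

\section{Multiple stationary laws and oscillations}\label{sec:main}

Theorem~\ref{thm:red} turns Problem~\ref{prob} into the choice of the functions $f_i$ in~\eqref{eq:F}. In the statements below the irreducible generator $\Lambda$ and the noise level $\sigma>0$ are arbitrary, and the ratio $r_{\max}/r_{\min}$ may be as close to $1$ as we like. The proofs are in Appendix~2.

\begin{thm}\label{thm:multi}
Assume (A.4) and (A.5), and let $N\ge2$. There is a smooth even potential $V$ satisfying (A.1) for which~\eqref{eq:mv} has exactly $2N-1$ stationary laws. They have distinct means, $N$ of them are stable, and the other $N-1$ are unstable. Every solution converges to one of them, and each stable law is the limit of a solution with a deterministic initial position.
\end{thm}

Together with Proposition~\ref{pro:contr}, this answers the first part of Problem~\ref{prob} for quadratic interactions.

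\begin{cor}\label{cor:class}
Let $r$ be nonconstant, and let $W(x)=x\cdot Ax/2$ with $A$ symmetric and positive semidefinite. Equation~\eqref{eq:mv} has a unique stationary law for every $V$ satisfying (A.1) if and only if $A$ is a multiple of the identity.
\end{cor}

The conclusion of Proposition~\ref{pro:chaos} fails as well. For $\mu\in\cP$, let $e_n(\mu)=\sup_{t\ge0}\|x^{1,n}_t-x^1_t\|$ when $(x_0,\alpha_0)\sim\mu$.

\begin{cor}\label{cor:nochaos}
Let $V$ be as in Theorem~\ref{thm:multi}, and let $\mu,\mu'$ be two different stationary laws, with means $y,y'$. Then $e_n(\mu)+e_n(\mu')\ge|y-y'|>0$ for every $n$.
\end{cor}

One more dimension is enough for sustained oscillations, although both potentials are uniformly convex and nothing in the equation is periodic.

\begin{thm}\label{thm:per}
Assume (A.4) and (A.5), with $m\ge3$ and $A$ positive definite. There is a smooth potential $V$ satisfying (A.1) for which~\eqref{eq:mv} has exactly one stationary law, this law is unstable, and there is a periodic solution with nonconstant mean. Every solution converges either to the stationary law or to the orbit of such a periodic solution.
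\end{thm}

In higher dimension the vector field on the invariant manifold can be chosen freely.

\begin{thm}\label{thm:univ}
Assume (A.4) and (A.5), with $m\ge2k$, and suppose that $A$ has $m$ distinct eigenvalues. Let $F_0$ be a smooth vector field on $\R^k$, and let $R,\delta>0$. Then there are a smooth potential $V$ satisfying (A.1), a bi-Lipschitz embedding $\Theta:\R^k\to\cP$, a Lipschitz vector field $\tilde F$ on $\R^k$ and a constant $\omega>0$ such that:
\begin{enumerate}
\item[(a)] on $\{|S|\le R\}$, the supremum norm and the Lipschitz constant of $\tilde F-F_0$ are at most $\delta$;
\item[(b)] $\Theta(S_t)$ solves~\eqref{eq:mv} whenever $\dot S_t=\omega\tilde F(S_t)$;
\item[(c)] every solution of~\eqref{eq:mv} approaches one of the solutions in (b) exponentially fast.
\end{enumerate}
\end{thm}

\begin{rem}
Suppose that the noise coefficient $r(\alpha_t)\sigma$ is replaced by $r(\alpha_t)^\kappa\sigma$. The results of Sections~\ref{sec:red} and~\ref{sec:main} remain true for every $\kappa\ne1/2$, including additive noise. Apart from the definition of $\xi$, the only change is that $r$ becomes $r^{2\kappa-1}$ in the values of $\rho$, in~\eqref{eq:var} and in the Vandermonde system, and $r^{2\kappa-1}$ still separates the values of $r$. For $\kappa=1/2$ all regimes have the same temperature. The unique invariant law of a particle in a frozen mean field is then the product of a Gibbs law and $\pi$, so the stationary law is the classical one.
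\end{rem}

\section{Concluding remark}\label{sec:conc}

For scalar states, convexity controls the long-time behavior of the modulated system whatever the modulation. For vector states and quadratic interactions it does so only when the interaction is isotropic, and a weak modulation is no safer than a strong one. Two questions are left open. Our construction needs the interaction to couple the direction of a valley with the transverse directions, so it says nothing about radial potentials $W$ that are not quadratic when $m\ge2$. We also do not know whether periodic solutions can occur under (A.1) and (A.2) when $m=2$.

\section*{Appendix 1: proofs for Section~\ref{sec:form}}

Under (A.2) and (A.3), for all $z,z'\in\R^m$ there is a \emph{scalar} $b(z,z')\in[0,L]$ such that
\[
\nabla W(z)-\nabla W(z')=b(z,z')\,(z-z').
\]
We put $c=\lambda r_{\min}$ and $M=Lr_{\max}$.

\begin{proof}[Proof of Proposition~\ref{pro:contr}]
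Let $x$ and $x'$ be two solutions with the same $\alpha$ and $w$, with optimally coupled initial values, and let $\Delta=x-x'$. A tilde denotes an independent copy of the pair $(x,x')$, and $\tilde\e$ denotes the expectation over this copy. The noise cancels, so
\[
\dot\Delta_t=-r(\alpha_t)\Bigl(\nabla V(x_t)-\nabla V(x'_t)+\tilde\e\bigl[b_t\,(\Delta_t-\tilde\Delta_t)\bigr]\Bigr),\qquad0\le b_t\le L .
\]
Hence, for almost every $t$ with $\Delta_t\ne0$,
\[
\frac d{dt}|\Delta_t|\le-c|\Delta_t|+r(\alpha_t)\,\tilde\e\bigl[b_t\bigl(|\tilde\Delta_t|-|\Delta_t|\bigr)\bigr].
\]
Let $p_t=(|\Delta_t|-e^{-ct}|\Delta_0|)^+$, and let $\bar p_t$ be the essential supremum of $p_t$. The last inequality gives $\dot p_t\le M\,\e|\Delta_t|$. As $p_0=0$, the function $\bar p$ is locally bounded. We also have $|\tilde\Delta_t|\le\bar p_t+e^{-ct}|\tilde\Delta_0|$ and $p_t\le\min(|\Delta_t|,\bar p_t)$. Therefore, almost surely and for almost every $t$,
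\[
\dot p_t\le-c\,p_t+M(\bar p_t-p_t)+Me^{-ct}\,\e|\Delta_0| .
\]
Integrating and taking the essential supremum, we get
\[
\bar p_t\le M\int_0^te^{-(c+M)(t-v)}\bigl(\bar p_v+e^{-cv}\,\e|\Delta_0|\bigr)dv .
\]
Gronwall's lemma gives $\bar p_t\le Mte^{-ct}\,\e|\Delta_0|$. Thus $\|\Delta_t\|\le(1+Mt)e^{-ct}\|\Delta_0\|$, which is the stated estimate.

For large $t$ the map $\mu_0\mapsto\mu_t$ is a strict contraction of $\cP$. Its unique fixed point is fixed by the whole semigroup, because the maps commute.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:chaos}]
By Proposition~\ref{pro:contr}, the second moment of $\mu_t$ is bounded in $t$. With (A.1) and (A.2), this gives
\[
x\cdot\Bigl(\nabla V(x)+\int\nabla W(x-y)\,\mu_t(dy,dj)\Bigr)\ge\lambda|x|^2-C|x| ,
\]
and It\^o's formula yields $\sup_t\e|x_t|^4<\infty$.

Let $\Delta^i=x^{i,n}-x^i$. Then
\[
\dot\Delta^i_t=-r(\alpha^i_t)\Bigl(\nabla V(x^{i,n}_t)-\nabla V(x^i_t)+\frac1n\sum_{l=1}^nb^{il}_t(\Delta^i_t-\Delta^l_t)+\eta^i_t\Bigr),
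\]
where $b_t^{il}\ge0$ and
\[
\eta^i_t=\frac1n\sum_{l=1}^n\nabla W(x^i_t-x^l_t)-\int\nabla W(x^i_t-y)\,\mu_t(dy,dj).
\]
If the index $i$ maximizes $|\Delta^i_t|$, then $\Delta^i_t\cdot(\Delta^i_t-\Delta^l_t)\ge0$ for every $l$. Hence, for almost every $t$,
\[
\frac d{dt}\max_i|\Delta^i_t|\le-c\max_i|\Delta^i_t|+r_{\max}\max_i|\eta^i_t| .
\]
Since $\Delta_0^i=0$, it is enough to show that $\|\max_i|\eta^i_t|\,\|\le Cn^{-1/2}$ uniformly in $t$.

If $W(x)=a|x|^2/2$, then $\eta^i_t=a(\e x_t-\frac1n\sum_lx^l_t)$ for all $i$, and the bound is immediate. If $m=1$, let $\Phi_t$ be the distribution function of $x_t$, and let $\Phi^n_t$ be the empirical distribution function of $x^1_t,\dots,x^n_t$. Integration by parts gives $\max_i|\eta^i_t|\le L\int|\Phi^n_t-\Phi_t|\,dy$. By Minkowski's inequality, the $L^2$ norm of this is at most $Ln^{-1/2}\int\sqrt{\Phi_t(1-\Phi_t)}\,dy$. The last integral is bounded in $t$ by the fourth moment estimate.
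\end{proof}

\section*{Appendix 2: proofs for Section~\ref{sec:main}}

We begin with three consequences of Theorem~\ref{thm:red}, valid for small $\eps$.

\begin{description}
\item[(F.1)] \emph{The stationary laws are exactly the laws $\Theta(S)$ with $F_\eps(S)=0$.} These laws are stationary by (iii). Conversely, if $\mu$ is stationary, (iv) gives a solution of~\eqref{eq:ode} with $\Theta(\hat S_t)\to\mu$. By (i), $\hat S_t$ converges. Its limit $S$ is a zero of $F_\eps$, and $\mu=\Theta(S)$.

\item[(F.2)] \emph{Solutions of~\eqref{eq:ode} are bounded for $t\ge0$.} Outside a compact set we have $F(S)=-BPS$, and $B$ is positive definite. So (ii) gives $PS\cdot F_\eps(S)<0$ for large $|S|$.

\item[(F.3)] \emph{Suppose that $F$ has finitely many zeros, each a hyperbolic sink or source. Then $F_\eps$ has exactly one zero near each of them and no other zeros. A sink gives a zero that attracts exponentially a ball of radius independent of $\eps$, and a source gives a repelling zero.} To see this, choose a small ball around each zero $S^\circ$ of $F$. Outside these balls $|F(S)|\ge c(1+|S|)$ for some $c>0$, so $F_\eps$ does not vanish there by (ii). On each ball, $F_\eps-DF(S^\circ)$ has a small Lipschitz constant, where $DF(S^\circ)$ is viewed as a linear map. Hence $S\mapsto S-DF(S^\circ)^{-1}F_\eps(S)$ is a contraction of the ball into itself. A quadratic Lyapunov function for $DF(S^\circ)$, centered at the fixed point, gives the remaining assertions.
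\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By (A.5) there is a unit vector $e$ that is not an eigenvector of $A$. Then $Ae\ne0$, so $e\cdot Ae>0$. We take $k=1$ and let $e$ span the $s$-axis, so that~\eqref{eq:split} holds with $q=1$. Now $B>0$ and $v_1\ne0$ are scalars.

Choose a smooth odd function $F$ that equals $-BS$ for large $|S|$ and has exactly $2N-1$ zeros, all simple. It has the form~\eqref{eq:F} with $P=1$ and $f_1(S)=(F(S)/B+S)/v_1$. Since $f_1$ and $\varphi_1$ are odd, $V_\eps$ is even. Take $V=V_\eps$ with $\eps$ small.

The zeros of $F$ are alternately sinks and sources, and the two extreme ones are sinks. By (F.1), (F.3) and (i), there are exactly $2N-1$ stationary laws, with distinct means. If $\bar S$ is one of the $N$ attracting zeros of $F_\eps$, then $\Theta(\bar S)$ is stable by (i) and (iv). The $N-1$ repelling zeros give unstable laws by (i) and (iii). Every bounded solution of a scalar autonomous equation converges, so (F.2) and (iv) show that every solution of~\eqref{eq:mv} converges to a stationary law.

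Finally, let $\bar S$ be an attracting zero and let $\mu_0=\delta_{J\bar S/\eps}\otimes\pi$. By (i), the distance $D$ in (iv) is bounded uniformly in $\eps$. Hence $|\hat S_0-\bar S|\le C\eps$, and $\mu_t\to\Theta(\bar S)$ by (F.3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nochaos}]
Fix $n$. We may assume that $e_n(\mu)$ and $e_n(\mu')$ are finite. The process $(x^{i,n},\alpha^i)_{i\le n}$ is Feller. When it starts from $\mu^{\otimes n}$, its second moments are bounded in time. The Krylov--Bogoliubov argument therefore gives an invariant law under which the mean of the first particle is within $e_n(\mu)$ of $y$. The same holds for $\mu'$ and $y'$.

Conditionally on the chains, \eqref{eq:part} has a Lipschitz drift and a nondegenerate additive noise. By Girsanov's theorem and the irreducibility of the chains, its transition probabilities at positive times are all equivalent to the product of Lebesgue measure and counting measure. So there is at most one invariant law, and the triangle inequality gives the result.
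\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:per}]
Take $e$ as above. Since $m\ge3$, there is a unit vector $e'$ orthogonal to $e$ and to $Ae$. Let the $s$-plane be spanned by $e$ and $e'$. It does not contain $Ae$, and $A$ is positive definite, so~\eqref{eq:split} holds with $k=2$. We use only $f=f_1$ and set any other $f_i$ to zero. Then
\[
F(S)=-MS+f(S)\,b,\qquad M=BP,\quad b=Bv_1\ne0 .
\]
As $P$ ranges over the positive definite matrices, $Pb$ ranges over an open half-plane. We can thus choose $P$ such that $Pb$ is not parallel to $v_1$, which means that $Mb$ is not parallel to $b$. The numbers $\det M$ and $\operatorname{tr}M$ are positive, because $M$ is a product of two positive definite matrices.

Choose $c\in\R^2$ with $c\cdot b=0$ and $c\cdot Mb=-1$. In the linear coordinates $X=c\cdot S$ and $Y=-c\cdot MS$, the Cayley--Hamilton theorem turns $\dot S=F(S)$ into
\[
\dot X=Y,\qquad\dot Y=-(\det M)X-(\operatorname{tr}M)Y+f .
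\]
Take $f=2(\operatorname{tr}M)\,\chi\,Y$, where $\chi$ is smooth, compactly supported and equal to $1$ near the origin. The origin is then the only zero of $F$. The linearization there has positive trace and positive determinant, so the origin is a hyperbolic source.

Take $V=V_\eps$ with $\eps$ small. By (F.3), $F_\eps$ has exactly one zero, and it is repelling. By (F.1), (i) and (iii), the stationary law is unique and unstable. Every nonconstant solution of~\eqref{eq:ode} is bounded by (F.2), and its $\omega$-limit set does not contain the repelling zero. By the Poincar\'e--Bendixson theorem, this limit set is a periodic orbit. Its image under $\Theta$ is a periodic solution of~\eqref{eq:mv}, whose mean is nonconstant by (i). The last assertion follows from (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $A$, with distinct eigenvalues $a_1,\dots,a_m\ge0$. Let the $s$-space be spanned by the vectors $(e_{2i-1}+e_{2i})/\sqrt2$, $i=1,\dots,k$. Then $A_{ss}$ is diagonal with entries $(a_{2i-1}+a_{2i})/2>0$. The $u$-component of $A(e_{2i-1}+e_{2i})$ is $\frac12(a_{2i-1}-a_{2i})(e_{2i-1}-e_{2i})$. So~\eqref{eq:split} holds with $q=k$, and $v_1,\dots,v_k$ is a basis of $\R^k$.

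Let $\chi$ be smooth, compactly supported and equal to $1$ on $\{|S|\le R\}$. Take $P=I$ and define the $f_i$ by
\[
\sum_{i=1}^kf_i(S)\,v_i=\chi(S)\bigl(B^{-1}F_0(S)+S\bigr).
\]
Then $F=F_0$ on $\{|S|\le R\}$. For small $\eps$, Theorem~\ref{thm:red} gives (a)--(c) with $V=V_\eps$, $\tilde F=F_\eps$ and $\omega=\eps^2$.
\end{proof}

\end{document}
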